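# Lost & Found: Non-Convergent Message Passing Beats Maximum Likelihood in Spiked Matrix-Tensor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum-likelihood approximate message passing (ML-AMP) is a zero-temperature iteration designed to minimize the loss of the spiked matrix-tensor model. We determine what it computes from a random start. Above its recovery threshold, and outside the hybrid phase, there are two regimes. In one it finds the maximum-likelihood estimator. In the other its correlation with the signal converges while its iterates keep moving. We prove that their time average is then the mean of the tempered posterior at an explicit positive temperature, although the iteration contains neither a temperature nor injected noise. For tensors of order 3 and 4 this average is strictly more accurate than the global minimizer of the loss throughout the non-convergent regime. The same holds at every order when the tensor is noisy enough. For order 4 the average is Bayes-optimal along an explicit curve.

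## 1 Introduction

An algorithm that minimizes a non-convex loss is usually measured against the global minimizer, and a run that does not converge counts as a failure. In inference, however, the aim is to recover a signal. A trajectory that never settles may contain more information about it than the minimizer does.

We study this possibility in the spiked matrix-tensor model [2]. Sarao Mannelli, Krzakala, Urbani and Zdeborová [1] introduced ML-AMP for this model. They showed that its fixed points are stationary points of the loss and located its threshold by state evolution. They interpreted its success as convergence to the minima best correlated with the signal. AMP on the likelihood has since served as a proxy for gradient descent [4].

State evolution can converge while the iterates do not. Bolthausen [5] linked this to the de Almeida–Thouless line of the Sherrington–Kirkpatrick model. Antenucci et al. [6] studied it in mismatched matrix estimation and modified the algorithm to improve convergence. We ask what the unmodified algorithm computes when it does not converge.

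**Main Results:**

- We identify the output of ML-AMP (Theorem 1). In the *convergent phase* it is the maximum-likelihood estimator. In the *chaotic phase* the time average of the iterates equals, as a vector, the posterior mean at an explicit temperature $T_*>0$.
- For tensor order $p=3,4$, and for $p\ge5$ with tensor noise $\Delta_p\ge3(p-2)$, we prove a strict ordering in the chaotic phase (Theorem 2). Each iterate is less correlated with the signal than the exact maximum-likelihood estimator, and their average is more correlated.
- For $p=4$ we give a curve on which $T_*=1$. There the averaged algorithm is Bayes-optimal (Corollary 1).

The combination of matrix and tensor is essential: for a single spiked tensor, maximum likelihood already has optimal correlation [7].

Earlier identifications of AMP with a Gibbs mean [8, 9] concern convergent iterations run at the temperature of the measure. Averaging over independent copies [10] or along noisy dynamics [11, 12] is known to lower the signal strength that local algorithms need in tensor PCA. Here we average a single deterministic trajectory and compare it with the global optimum.

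State evolution for a fixed number of tensor AMP steps is proved in [13]. We need it from a random start and for a growing number of steps, as obtained for other models in [14, 15], and we prove the required version in the appendix. We borrow the Householder representation from [16], conditioning on AMP iterates from [17], and the decomposition of the sphere into bands from [18].

## 2 Problem Definition

Let the signal $v$ be uniform on the unit sphere of $\mathbb R^N$. Fix $p\ge3$, let $\Delta_2,\Delta_p$ be the noise variances of the matrix and the tensor, and put
$$a=\frac1{\Delta_2},\qquad b=\frac1{\Delta_p},\qquad Q(w)=\frac{aw^2}2+\frac{bw^p}p,\qquad A(w)=\frac{Q'(w)}w=a+bw^{p-2}.$$
We use the orthogonally invariant form of the model, in which entries with repeated indices are also observed. Up to a constant, the log-likelihood of a unit vector $x$ is $NH(x)$, where
$$H(x)=Q(v\cdot x)+H_0(x),\qquad \mathbb E\,H_0(x)H_0(y)=Q(x\cdot y)/N,$$
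and $H_0$ is a centered Gaussian polynomial independent of $v$.

Let $x_{\rm ML}$ maximize $H$ on the sphere. Let $\langle x\rangle_T$ be the mean of the tempered posterior, whose density is proportional to $e^{NH/T}$, and set $\langle x\rangle_0=x_{\rm ML}$. The true posterior has $T=1$. For even $p$ the function $H$ is even, and both definitions refer to the hemisphere $v\cdot x\ge0$.

ML-AMP starts from an independent uniform $x^0$, with $\sigma_0=0$, and iterates
$$B^t=\nabla H(x^t)-\sigma_tQ''(x^t\cdot x^{t-1})\,x^{t-1},\qquad \sigma_{t+1}=\frac1{|B^t|},\qquad x^{t+1}=\sigma_{t+1}B^t. \tag{1}$$
We write $m_t=v\cdot x^t$ and study the time average
$$\bar x=\frac1n\sum_{t=1}^nx^t,\qquad \log N\ll n\ll N.$$
The symbol $o(1)$ denotes a scalar, or a vector in Euclidean norm, that tends to zero in probability.

The state evolution map of [1] is $f(\mu)=Q'(\mu)/\sqrt{Q'(1)+Q'(\mu)^2}$. We assume throughout:

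**(A)** $a^2>a+b$, and $f$ has exactly one fixed point $m$ in $(0,1)$.

The first condition says that $\lambda=f'(0)>1$, which is the threshold $\Delta_2<\Delta_2^{\rm ML\text{-}AMP}$ of [1]. It implies $a>1$. The second excludes the hybrid phase of [1].

The positive fixed points solve $A(\mu)^2(1-\mu^2)=a+b$. The left side is strictly log-concave in $\mu^{p-2}$ for $p=3,4$. It is decreasing for $p\ge5$ when $\Delta_p\ge3(p-2)$. In these cases the second condition therefore follows from the first.

Put $\sigma(\mu)=\sqrt{(1-\mu^2)/Q'(1)}$ and $\sigma=\sigma(m)=1/A(m)$. By (A),
$$Q'(\mu)-\mu/\sigma(\mu)\ \text{ has the sign of }\ m-\mu\qquad(0<\mu<1). \tag{2}$$

The map $F(w)=m^2+\sigma^2Q'(w)$ is strictly convex on $[0,1]$ and fixes $1$. Let $q$ be its smallest fixed point in $[0,1]$. We distinguish two phases and leave their boundary aside:

- the **convergent phase**, $\sigma^2Q''(1)<1$, where $q=1$;
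- the **chaotic phase**, $\sigma^2Q''(1)>1$, where the fixed point $1$ is repelling and $q<1$.

In both, $\kappa=\sigma^2Q''(q)<1$. There is also $\vartheta<1$ such that
$$|F(w)-q|\le\vartheta|w-q|\quad\text{on a neighbourhood of }[-\sqrt q,\sqrt q]. \tag{3}$$
Indeed, $(F(w)-q)/(w-q)$ is a non-constant polynomial with nonnegative coefficients. Its value at $1$ is $1$ in the chaotic phase and $\kappa$ in the convergent phase.

With $m_c^2=1-Q'(1)/Q''(1)$, the chaotic phase is $m<m_c$, or equivalently $A(m_c)^2<Q''(1)$. It thus lies between the ML-AMP threshold and the gradient flow threshold $a^2=Q''(1)$ predicted in [3]. As $\Delta_p\to\infty$ it fills all but a vanishing fraction of that gap. For $p=4$ and $\Delta_4=4$ it is approximately $1.21<1/\Delta_2<1.41$.

Finally, define the effective temperature
$$T_*=\frac{1-q}{\sigma}=\sqrt{(1-q)\big(Q'(1)-Q'(q)\big)}. \tag{4}$$
The second expression follows from $F(1)-F(q)=1-q$.

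## 3 Trajectory Characterization

The first lemma separates the part of the noise explored by the algorithm from the rest. Fix an orthonormal basis $e_{-1},e_0,e_1,\dots$, and let $P_t$ be the projection onto $V_t=\mathrm{span}(e_{-1},\dots,e_t)$. Constants $C$ do not depend on $N$ or $t$.

**Lemma 1.** *Up to a rotation, the model can be realized with $v=e_{-1}$ and $x^t\in V_t$ for $t\le n$. There are a polynomial map $\Psi:\mathbb R^N\to V_n\cap V_0^\perp$, a $\sigma$-field $\mathcal G$ that determines $\Psi$, these iterates and $H_0|_{V_n}$, and a random variable $K$, tight in $N$, with the following properties.*

*(a) For $t<n$ and all $x$, $\ \Psi(x)\cdot\Psi(x^t)=Q'(x\cdot x^t)$ and $\Psi(x^t)\in V_{t+1}$. Moreover $P_{t+1}\Psi(x)$ depends only on $P_tx$.*

*(b) $|\Psi(x)|^2\le Q'(|x|^2)$ and $|D\Psi(x)h|^2\le Q''(|x|^2)|h|^2+Q'''(|x|^2)(x\cdot h)^2$. The derivative $D\Psi$ is $C$-Lipschitz on the unit ball.*

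*(c) $H_0(y)=y\cdot\Psi(y)+o(1)$ uniformly on the unit ball of $V_n$. For $t<n$,*
$$\nabla H_0(x^t)=\Psi(x^t)+D\Psi(x^t)^{\mathsf T}x^t+\varepsilon^t,\qquad \varepsilon^t\in V_{t+1},\qquad|\varepsilon^t|\le K\sqrt{(t+1)/N}.$$

*(d) Given $\mathcal G$ and $y\in V_n$, the process $H_0(y+z)-H_0(y)$, $z\perp V_n$, is centered Gaussian with covariance*
$$N^{-1}\big[Q(|y|^2+z\cdot z')-Q(|y|^2)-|\Psi(y)|^2\,z\cdot z'\big].$$

**Proposition 1.** *There is an event $\mathcal A$ of probability $\frac12+o(1)$, determined by the overlaps $m_t$, on which*
$$m_t=m+o(1),\qquad x^s\cdot x^t=q+o(1),\qquad \sigma_t=\sigma+o(1),\qquad x^{t+1}=mv+\sigma\Psi(x^t)+o(1),$$
*uniformly in $C\log N\le s<t<n$. For even $p$ the same holds with $-v$ in place of $v$ on a disjoint event of probability $\frac12+o(1)$.*

Both statements are proved in Appendix A. From now on, statements about the algorithm are made on $\mathcal A$. For even $p$ the sign of $v$ is not identifiable, so we choose it to match the run, and $\mathcal A$ has probability $1-o(1)$. For odd $p$ the other half of the runs first move towards $-v$, and we make no claim about them.

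In the chaotic phase these iterates are far from stationary. The Gram matrix of $x^{t-1},x^t,x^{t+1}$ has smallest eigenvalue $1-q+o(1)$. By (1), the spherical gradient at $x^t$ then has norm at least $\sqrt{1-q}/\sigma-o(1)$. The average of the iterates, on the other hand, solves a fixed-point equation.

**Lemma 2.** *Up to $o(1)$,*
$$v\cdot\bar x=m,\qquad|\bar x|^2=q,\qquad|\Psi(\bar x)|^2=Q'(q),\qquad\bar x=mv+\sigma\Psi(\bar x).$$
*Conversely, if $|y|^2\le q+o(1)$ and $y=mv+\sigma\Psi(y)+o(1)$, then $y=\bar x+o(1)$.*

*Proof.* The first two identities follow from Proposition 1. Let $\bar\Psi=n^{-1}\sum_{t<n}\Psi(x^t)$. By Lemma 1(a), both $|\bar\Psi|^2$ and $\Psi(\bar x)\cdot\bar\Psi$ equal $Q'(q)+o(1)$. By Lemma 1(b), $|\Psi(\bar x)|^2\le Q'(q)+o(1)$. Hence $\Psi(\bar x)=\bar\Psi+o(1)$, which gives the other two identities.

For the converse, Lemma 1(a) gives $y\cdot x^{t+1}=F(y\cdot x^t)+o(1)$ for $t>C\log N$. Since $|y\cdot x^t|\le\sqrt q+o(1)$, the contraction (3) yields $y\cdot\bar x=q+o(1)$. Thus $|y-\bar x|^2\le o(1)$. ∎

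## 4 The Effective Temperature

**Theorem 1.** *In both phases, $\ \bar x=\langle x\rangle_{T_*}+o(1)$.*

### 4.1 Slicing the Sphere

Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=0$. A linear term plays the role of an external field. Let $h$ be a centered Gaussian process on the sphere with covariance $\xi(\omega\cdot\omega')/N$.

The Crisanti–Sommers formula [19, 20] gives the existence of the limit below. Its replica-symmetric trial point gives the bound
$$\mathsf F(\xi):=\lim\frac1N\mathbb E\log\int e^{Nh}\,d\omega\le\frac12\Big[\xi(1)-\xi(r)+\frac r{1-r}+\log(1-r)\Big],\qquad0\le r<1. \tag{5}$$
Its zero-temperature form [21, 22] is
$$\lim\mathbb E\max h=\frac12\min_\varphi\Big[\xi'(0)\varphi(0)+\int_0^1\Big(\xi''\varphi+\frac1\varphi\Big)\Big]\le\sqrt{\xi'(1)}. \tag{6}$$
The minimum is over continuous, nonnegative, non-increasing, concave functions. The inequality comes from constant ones.

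Write $x=y+\sqrt{1-\nu}\,\omega$, where $y$ is the projection of $x$ on a subspace $V$, $\nu=|y|^2$, and $\omega\perp V$ is a unit vector. We use two choices of $V$. One is $V_n$, conditionally on $\mathcal G$. The other is $\mathbb Rv$, without conditioning and with $\Psi=0$.

Put $\mu=v\cdot y$ and $k=|\Psi(y)|^2$. For fixed $y$, Lemma 1(d) gives a spherical model in $\omega$ with
$$\xi_y(r)=Q(\nu+(1-\nu)r)-Q(\nu)-k(1-\nu)r.$$
Its coefficients are nonnegative because $k\le Q'(\nu)$. At inverse temperature $\beta$, set
$$\Phi(y)=\beta\big[Q(\mu)+y\cdot\Psi(y)\big]+\tfrac12\log(1-\nu)+\mathsf F(\beta^2\xi_y).$$

The partition function satisfies $N^{-1}\log Z=\max\Phi+o(1)$, and the projection $y$ of a posterior sample maximizes $\Phi$ up to $o(1)$. This is Laplace's method, which applies for the following reasons.

- Since $\dim V=o(N)$, the unit ball of $V$ has $\epsilon$-nets of size $e^{o(N)}$.
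- Relative to the uniform probability on that ball, the projection of a uniform $x$ has density $e^{o(N)}(1-\nu)^{(N-\dim V-2)/2}$.
- With high probability $|\nabla H|\le C$ on the unit ball.
- The free energy of each slice concentrates with exponentially small failure probability. Its mean is Lipschitz in the coefficients of $\xi_y$, by Gaussian interpolation.

The same reasoning applies (6) to all slices simultaneously.

Taking $w=\nu+(1-\nu)r$ in (5), we obtain, for every $w\in[\nu,1)$,
$$\Phi(y)\le\beta\big[Q(\mu)+y\cdot\Psi(y)\big]+\frac12\Big[\beta^2\big(Q(1)-Q(w)-k(1-w)\big)+\frac{w-\nu}{1-w}+\log(1-w)\Big]. \tag{7}$$
For $V=\mathbb Rv$ the right side is
$$R(\mu,w)=\beta Q(\mu)+\frac12\Big[\beta^2\big(Q(1)-Q(w)\big)+\frac{w-\mu^2}{1-w}+\log(1-w)\Big].$$
Since $\Psi\perp v$, we also have
$$2\sigma\,y\cdot\Psi(y)=\sigma^2k+\nu-\mu^2-|W|^2,\qquad W=y-\mu v-\sigma\Psi(y). \tag{8}$$

### 4.2 Proof in the Chaotic Phase

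Take $\beta=1/T_*$ and put $\Phi_*=R(m,q)$. By (4),
$$\beta(1-q)=\sigma,\qquad\beta^2(1-q)\big(Q'(1)-Q'(q)\big)=1. \tag{9}$$

*Step 1: the slice through $\bar x$.* By Lemma 2, $\beta^2\xi_{\bar x}$ converges to a polynomial $\xi_*$ with no linear term. By (9), $\xi_*'(1)=1$. Hence $|\xi_*(r)|\le r^2/2$ on $[-1,1]$, and
$$\xi_*(r)+\tfrac12\log(1-r^2)\le-r^4/4. \tag{10}$$
The second moment of the partition function of $\xi_*$ is therefore within a factor $e^{o(N)}$ of its squared mean. The Paley–Zygmund inequality and Gaussian concentration give $\mathsf F(\xi_*)=\xi_*(1)/2$.

Using $\bar x\cdot\Psi(\bar x)=\sigma Q'(q)+o(1)$ and $\sigma^2Q'(q)=q-m^2$, we find $\Phi(\bar x)=\Phi_*+o(1)$. Thus $N^{-1}\log Z\ge\Phi_*-o(1)$.

*Step 2: the overlap with the signal.* Take $V=\mathbb Rv$. For $0\le\mu<1$, define $w=w(\mu)$ by
$$\beta(1-w)=\chi:=\min\{\sigma(\mu),\ \beta(1-\mu^2)\}.$$
Then $w$ is increasing, $w\ge\mu^2$, and $w(m)=q$. Except at one point,
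$$\frac d{d\mu}R(\mu,w(\mu))=\beta\Big[Q'(\mu)-\frac\mu\chi\Big]+\frac{w-\mu^2-\chi^2Q'(w)}{2(1-w)^2}\,w'(\mu).$$

Suppose $\chi=\sigma(\mu)$. The first term has the sign of $m-\mu$, by (2). Since $1-\mu^2=\chi^2Q'(1)$, the numerator of the second term equals
$$(1-w)\big[\beta^2(1-w)\big(Q'(1)-Q'(w)\big)-1\big].$$
The bracket decreases in $w$ and vanishes at $q$, by (9). So this term also has the sign of $m-\mu$.

Suppose instead that $\chi<\sigma(\mu)$. Then $\mu>m$ and $w=\mu^2$, and both terms are negative.

The bound is therefore uniquely maximized on $[0,1)$ at $m$, with value $\Phi_*$. For odd $p$, negative overlaps are excluded by $Q(\mu)<Q(|\mu|)$. With Step 1, a posterior sample has $v\cdot x=m+o(1)$.

*Step 3: the projection on the explored space.* Take $V=V_n$ and $w=\max(\nu,q)$ in (7). Substituting (8) and (9), and using $k\le Q'(\nu)$, gives
$$\Phi(y)\le R(\mu,q)-I(\nu)-\frac{|W|^2}{2(1-q)}.$$
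Here $I(\nu)=0$ for $\nu\le q$, and for $\nu>q$,
$$I(\nu)=\frac12\int_q^\nu(u-q)\Big[\frac1{(1-q)(1-u)}-\beta^2Q''(u)\Big]du.$$
The integrand is positive by (9), because $(1-u)Q''(u)\le Q'(1)-Q'(u)<Q'(1)-Q'(q)$.

Steps 1 and 2 now force $\nu\le q+o(1)$ and $W=o(1)$ for a posterior sample. Lemma 2 gives $P_nx=\bar x+o(1)$.

*Step 4: the remaining directions.* Take two independent samples with orthogonal directions $\omega,\omega'$. By Step 3 we may restrict their projections to an $o(1)$-neighbourhood of $\bar x$. Replacing these projections by $\bar x$ changes $H$ by $o(1)$.

After this replacement, (10) bounds the conditional expectation of the total weight of pairs with $|\omega\cdot\omega'|\ge\delta$ by
$$\exp\big(N[2\Phi_*-\delta^4/4+o(1)]\big).$$
By Markov's inequality and Step 1, this weight is negligible compared with $Z^2$. So $\omega\cdot\omega'=o(1)$, and $|\langle\omega\rangle|^2=\langle\omega\cdot\omega'\rangle=o(1)$. Together with Step 3, this proves $\langle x\rangle_{T_*}=\bar x+o(1)$. ∎

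### 4.3 Proof in the Convergent Phase

Now $q=1$, and Lemmas 1(c) and 2 give $\max H\ge Q(m)+\sigma Q'(1)-o(1)$. By (6), the maximum on a slice is at most
$$Q(\mu)+y\cdot\Psi(y)+\sqrt{(Q'(1)-k)(1-\nu)}+o(1). \tag{11}$$

For $V=\mathbb Rv$ this is $Q(\mu)+\sqrt{Q'(1)(1-\mu^2)}$. By (2), its unique maximum on $[0,1]$ is at $m$, with value $Q(m)+\sigma Q'(1)$. Negative overlaps are excluded as before, so $v\cdot x_{\rm ML}=m+o(1)$.

For $V=V_n$, bound the square root by $\sigma(Q'(1)-k)/2+(1-\nu)/(2\sigma)$ and use (8). At $\mu=m+o(1)$, the expression (11) is then at most
$$Q(m)+\sigma Q'(1)-|W|^2/(2\sigma)+o(1).$$
So $W=o(1)$ at the maximizer, and Lemma 2 gives $P_nx_{\rm ML}=\bar x+o(1)$. Since $|\bar x|=1+o(1)$, we conclude that $x_{\rm ML}=\bar x+o(1)$. ∎

## 5 Comparison with Maximum Likelihood and Bayes-Optimal Estimation

We measure correlation by the cosine of the angle with $v$. An iterate has correlation $m$, and $\bar x$ has correlation $\sqrt c$, where $c=m^2/q$. In the chaotic phase, $F(q)=q$ and $F(1)=1$ give
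$$c=\frac{b(1+q+\dots+q^{p-3})}{a+b(1+q+\dots+q^{p-2})},\qquad c-m^2=b\sigma^2(1-q^{p-2}). \tag{12}$$

### 5.1 The Global Minimizer of the Loss

**Theorem 2.** *Suppose that $p\in\{3,4\}$, or that $p\ge5$ and $\Delta_p\ge3(p-2)$. At every point of the chaotic phase there is $\delta>0$ such that, with probability tending to one,*
$$m+\delta\ \le\ |v\cdot x_{\rm ML}|\ \le\ \frac m{\sqrt q}-\delta.$$

*Proof.* Apply (6) with $V=\mathbb Rv$ and rescale. The maximum of $H$ at overlap $\mu$ converges uniformly to the continuous function $E(\mu)=Q(\mu)+\Gamma(\mu)$, where
$$2\Gamma(\mu)=\min_\varphi\Big[Q'(\mu^2)\varphi(\mu^2)+\int_{\mu^2}^1\Big(Q''\varphi+\frac1\varphi\Big)\Big]. \tag{13}$$
Since $E(\mu)\le E(|\mu|)$, it suffices to show that every maximizer of $E$ on $[0,1]$ lies in $(m,\sqrt c)$. We bound the slope of $\Gamma$ from both sides, without solving (13).

*Lower bound.* Let $\mu<\mu'$ and let $\varphi$ be the minimizer at $\mu'$. Optimality among multiples of $\varphi$ gives
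$$\Gamma(\mu')=\int_{\mu'^2}^1\frac1\varphi\ \ge\ \frac{1-\mu'^2}{\varphi(\mu'^2)}.$$
Extending $\varphi$ to the left by a constant gives $2\Gamma(\mu)\le2\Gamma(\mu')+(\mu'^2-\mu^2)/\varphi(\mu'^2)$. Hence the lower right derivative of $E$ is at least
$$Q'(\mu)-\frac{\mu\,\Gamma(\mu)}{1-\mu^2}.$$

The constant trial function $\sigma(\mu)$ gives $\Gamma(\mu)\le(1-\mu^2)/\sigma(\mu)$. By (2), $E$ is strictly increasing on $[0,m]$.

At $\mu=m$ this trial function is not optimal. Choose $w_0\in(m^2,1)$ with $\sigma^2Q''(w_0)>1$. Then $\sigma-\epsilon(w-w_0)_+$ gives a smaller value in (13) for small $\epsilon>0$. So the lower right derivative at $m$ is positive, and every maximizer exceeds $m$.

*Upper bound.* Let
$$\ell(\mu)^2=\max_{\mu^2\le w\le1}\frac{w-\mu^2}{Q'(w)}.$$
Truncate a minimizer at $\mu$ to $\min(\varphi,L)$, and let $w_L$ be the right endpoint of $\{\varphi>L\}$. The derivative in $L$ of the bracket in (13) is $Q'(w_L)-(w_L-\mu^2)/L^2$, which is nonnegative for $L\ge\ell(\mu)$. We may therefore take $\varphi\le\ell(\mu)$.

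Restricting this $\varphi$ to $[\mu'^2,1]$, and using that it is non-increasing, gives
$$2\Gamma(\mu')\le2\Gamma(\mu)-\frac{\mu'^2-\mu^2}{\ell(\mu)}.$$
The upper right derivative of $E$ is thus at most $\mu[A(\mu)-1/\ell(\mu)]$. It is negative whenever
$$\mu^2+\frac{Q'(w)}{A(\mu)^2}-w>0\qquad\text{for all }w\in[0,1]. \tag{14}$$
Condition (14) is open in $\mu$, so it remains to prove it for $\sqrt c\le\mu<1$.

*The range $\mu\ge m_c$.* Here $\mu>m$, so (2) gives $A(\mu)^{-2}>(1-\mu^2)/Q'(1)$. The convex function $\mu^2+(1-\mu^2)Q'(w)/Q'(1)$ equals $1$ at $w=1$, with slope at most $1$. It is therefore at least $w$, which proves (14).

This settles $p=3$, where $c=b/(a+b+bq)>b/(a+2b)=m_c^2$.

*The range $\sqrt c\le\mu<m_c$, for $p\ge4$.* Factoring out the roots $q$ and $1$,
$$w-F(w)=b\sigma^2(w-q)(1-w)\sum_{i+j\le p-3}w^iq^j\le(c-m^2)(w-w^{p-1}).$$
For $w\le q$ the inequality is trivial. For $w>q$, extend the sum to all $i,j\le p-3$, then use (12) and $(w-q)/(1-q)\le w$.

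The left side of (14) equals $F(w)-w+\mu^2-m^2-(\sigma^2-A(\mu)^{-2})Q'(w)$. Since $Q'(w)\le wQ'(1)$ and $c\le\mu^2$, it is at least
$$(\mu^2-m^2)\big[1-(w-w^{p-1})-\theta w\big], \tag{15}$$
where
$$\theta=\frac{Q'(1)\big(\sigma^2-A(\mu)^{-2}\big)}{\mu^2-m^2}\le\frac{2b(1-m^2)}{A(\mu)}\cdot\frac{\mu^{p-2}-m^{p-2}}{\mu^2-m^2}.$$

For $p\ge5$ we have $(p-2)b/a\le1/3$, and hence $m_c\le1/2$. This gives $\theta\le2^{4-p}/3<1/(p-1)$. As $w-w^{p-1}\le1-1/(p-1)$, the expression (15) is positive.

For $p=4$, put $\alpha=b/a$. From $(a+bm^2)^2(1-m^2)=a+b<a^2$ we get $2\alpha(1-m^2)<1$. Hence
$$\theta\le\frac{\min(2\alpha,1)}{1+\alpha c}.$$
At fixed $q$, the expression (12) for $c$ increases with $\alpha$, and it is at least $\alpha/(1+\alpha)$ for $\alpha\le1$. With $\alpha'=\min(\alpha,\frac12)$ we obtain
$$\theta\le\frac{2(\alpha'+\alpha'^2)}{1+\alpha'+\alpha'^2}\le\frac67.$$
Finally $\frac{13}7w-w^3\le2(13/21)^{3/2}<1$, so (15) is positive. ∎

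The gain from averaging can be large. For $p=4$ and $\Delta_4>4/3$ the ML-AMP transition is continuous [1], so $m$ and $q$ tend to zero at the threshold. By (12), however, $c\to b/(a+b)=1-\Delta_2>0$. Just above the threshold each iterate is almost orthogonal to the signal, while the correlation of their average stays bounded away from zero.

### 5.2 A Bayes-Optimal Curve

**Corollary 1.** *Let $p=4$, $\ 0<\gamma<\sqrt2-1$, and*
$$\Delta_2=\frac{(1-\gamma)(1-\gamma^2)}{1-\gamma^2-\gamma^3},\qquad\Delta_4=\frac{(1-\gamma)(1-\gamma^2)}\gamma.$$
*Then ML-AMP is in the chaotic phase, $m=q=\gamma$, $T_*=1$, and*
$$\big\|\bar x\bar x^{\mathsf T}-\mathbb E[vv^{\mathsf T}\mid\text{data}]\big\|_{\rm F}=o(1).$$

*Proof.* Direct substitution gives $a+b=(1+\gamma)/(1-\gamma)$ and $A(\gamma)=1/(1-\gamma)$. The condition $a^2>a+b$ reads $\big(1-\gamma^3/(1-\gamma^2)\big)^2>1-\gamma^2$, which follows from $2\gamma<1-\gamma^2$. So (A) holds, with $m=\gamma$ and $\sigma=1-\gamma$. Since $F(\gamma)=\gamma$, we have $q=\gamma$ and $T_*=1$.

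By Steps 3 and 4, independent posterior samples satisfy $(x\cdot\bar x)^2=q^2+o(1)$ and $(x\cdot x')^2=q^2+o(1)$. Expanding the squared Frobenius norm finishes the proof. ∎

For example, take $\Delta_2=16/23$ and $\Delta_4=16/9$, so that $\gamma=1/3$. The state evolution of [1] assigns to each iterate a squared error of $4/3$, worse than that of the zero vector. The average of the same iterates has squared error $2/3$, the Bayes-optimal value.

## 6 Discussion

The two phases of ML-AMP share one state evolution for the overlap, but they solve different problems. In one the algorithm maximizes the likelihood. In the other its fluctuations act as a heat bath, and its time average gives the marginal means at temperature $T_*$.

This also gives a reading of the ML-AMP threshold, whose independence of $p$ was noted in [1]. At $q=0$, formula (4) gives $T_*=\sqrt{a+b}$. The threshold $a=\sqrt{a+b}$ is the instability condition $a/T=1$ of the uninformative state at that temperature.

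Ref. [6] conjectured that restoring the Nishimori identity $m=q$ restores the Bayes-optimal error. Corollary 1 is an instance in which the dynamics restores it without any tuning.

Our results concern $o(N)$ iterations. They leave open the hybrid phase, the runs that start towards $-v$ for odd $p$, and the upper bound of Theorem 2 for $p\ge5$ with $\Delta_p<3(p-2)$.

## Appendix A: ML-AMP from a Random Start

### A.1 Proof of Lemma 1

Let $\mathcal P$ and $\mathcal F$ be the Hilbert spaces of polynomials with reproducing kernels $Q(x\cdot y)$ and $Q'(x\cdot y)$. Then $\sqrt NH_0$ is a standard Gaussian element of $\mathcal P$. Let $\psi(x)\in\mathcal F$ represent evaluation at $x$, so that $\langle\psi(x),\psi(y)\rangle=Q'(x\cdot y)$.

Write $\mathcal P(V)$ and $\mathcal F(V)$ for the polynomials that depend only on the projection on $V$, and $\pi\otimes z$ for $x\mapsto\pi(x)(z\cdot x)$. Expanding $Q(x\cdot y)$ in the coordinates orthogonal to $V$ shows that $\mathcal F(V)\otimes V^\perp$ embeds isometrically in $\mathcal P$, orthogonally to $\mathcal P(V)$. It also gives
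$$z\cdot\nabla H_0(x)=\langle H_0,\psi(x)\otimes z\rangle\qquad(x\in V,\ z\perp V). \tag{16}$$

*Construction.* Rotate so that $v=e_{-1}$ and $x^0=m_0v+\sqrt{1-m_0^2}\,e_0$. Independently, take a copy $G$ of $H_0$ and variables $d_s>0$ such that $Nd_s^2$ is chi-square with $N-s-2$ degrees of freedom. We define recursively
$$H^{(s)}=G+\sum_{r<s}\pi_r\otimes(d_re_{r+1}-g_r).$$
The iterates $x^0,\dots,x^s$ are computed with noise $H^{(s)}$. The polynomials $\pi_0,\dots,\pi_s$ are the Gram–Schmidt orthonormalization of $\psi(x^0),\dots,\psi(x^s)$. The vector $g_s\perp V_s$ is defined by letting $\pi_s\otimes g_s$ be the projection of $G$ on $\mathcal E_s=\pi_s\otimes V_s^\perp$. These spaces are mutually orthogonal.

Put $\mathcal S_s=\mathcal P(V_s)+\sum_{r<s}\mathcal E_r$. Let $\mathcal G_s$ be generated by $m_0,d_0,\dots,d_{s-1}$ and the projections of $G$ on $\mathcal S_0,\dots,\mathcal S_s$. We show by induction that $x^s\in V_s$, that $\mathcal G_s$ determines $x^0,\dots,x^s$, and that $H^{(s)}$ has the law of $H_0$ up to a rotation fixing $V_0$.

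Each $\mathcal S_{r+1}$ is determined by $\mathcal G_r$. So, given $\mathcal G_s$, the projection of $\sqrt NG$ on $\mathcal S_s^\perp$ is still standard Gaussian. In particular the $g_s$ are independent, with covariance $I/N$ on $V_s^\perp$.

The polynomial $H^{(s)}$ is the sum of three terms: a $\mathcal G_s$-measurable element of $\mathcal P(V_s)$, the term $\pi_s\otimes g_s$, and the projection of $G$ on $(\mathcal S_s\oplus\mathcal E_s)^\perp$. The last is conditionally independent of $g_s$, and its law is invariant under rotations fixing $V_s$ pointwise. Rotating $g_s$ to $|g_s|e_{s+1}$ therefore produces the law of $H^{(s+1)}$ and leaves the past iterates unchanged.

By (16), the component of $\nabla H^{(s+1)}(x^s)$ orthogonal to $V_s$ is $d_s\pi_s(x^s)e_{s+1}$. Thus $x^{s+1}\in V_{s+1}\setminus V_s$, it is determined by $\mathcal G_{s+1}$, and the Gram–Schmidt procedure does not degenerate. This completes the induction.

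*Properties.* Take $H_0=H^{(n)}$, $\mathcal G=\mathcal G_n$ and
$$\Psi(x)=\sum_{s<n}\pi_s(x)e_{s+1}.$$
This is the image of $\psi(x)$ under a partial isometry, which gives (a) and (b). For (d), note that $H_0(y+z)-H_0(y)$ is the value at $y+z$ of the projection of $G$ on $\mathcal S_n^\perp$.

For (c), on $V_{t+1}$ we have
$$H_0(x)-x\cdot\Psi(x)=G(x)+\sum_{s\le t}\pi_s(x)\,\big((d_s-1)e_{s+1}-g_s\big)\cdot x.$$
The vector $\varepsilon^t$ is the gradient of this restriction at $x^t$. By (b), the value and gradient of the restriction on the unit ball are at most a constant times the sum of three quantities:

- the injective norms of the Gaussian tensors that define $G|_{V_{t+1}}$;
- the operator norm of the Gaussian matrix $(P_{t+1}g_s)_{s\le t}$;
- $\max_{s\le t}|d_s-1|$.

Standard net and concentration bounds show that, for large $L$, each exceeds $L\sqrt{(t+1)/N}$ with probability at most $Ce^{-L^2(t+1)/C}$. Summing over $t$ proves (c). ∎

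### A.2 Proof of Proposition 1

Since $K$ is tight, we may work on the event that it is bounded by a large constant. Put $\delta_t=K\sqrt{(t+1)/N}$, $J=D\Psi^{\mathsf T}$, $y^0=0$, $y^t=P_{t-1}x^t$, and
$$\rho^t=B^t-Q'(m_t)v-\Psi(x^t)\in V_{t+1}.$$

Differentiating Lemma 1(a) gives $J(x)\Psi(x^s)=Q''(x\cdot x^s)x^s$. Also $J(x)v=0$. Substituting $x^t=\sigma_tB^{t-1}$ in Lemma 1(c) therefore cancels the Onsager term of (1) exactly, and leaves
$$\rho^0=\varepsilon^0,\qquad\rho^t=\sigma_tJ(y^t)\rho^{t-1}+\varepsilon^t. \tag{17}$$
Here $J(x^t)$ has been replaced by $J(y^t)$, because $\Psi(x)\cdot\rho^{t-1}$ depends only on $P_{t-1}x$. This replacement is what keeps the error stable when the trajectory is not.

We prove $|\rho^t|\le C\delta_t$ by induction. In doing so we may assume that all earlier residuals are at most $(n/N)^{1/4}$, since $\delta_n$ is of smaller order. Uniformly up to the current time, Lemma 1(a,b) then gives
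$$m_{t+1}=f(m_t)+O(|\rho^t|),\qquad\sigma_{t+1}=\sigma(m_{t+1})+o(1),\qquad x^{t+1}=m_{t+1}v+\sigma_{t+1}\Psi(x^t)+o(1), \tag{18}$$
$$|y^{t+1}|^2\le m_{t+1}^2+(1-m_{t+1}^2)\frac{Q'(|y^t|^2)}{Q'(1)}+o(1), \tag{19}$$
$$x^{s+1}\cdot x^{t+1}=m_{s+1}m_{t+1}+\sigma_{s+1}\sigma_{t+1}Q'(x^s\cdot x^t)+o(1). \tag{20}$$

*Near the equator.* Fix a small $\eta\in(0,m)$ and let $\tau$ be the first time at which $|m_t|\ge\eta$. Since $Q''(0)/Q'(1)=a/(a+b)<1$, (19) gives $|y^t|^2\le C\eta^2$ for $t<\tau$. By Lemma 1(b),
$$\|\sigma_tJ(y^t)\|^2\le\frac a{a+b}+C\eta^2+o(1).$$
So (17) is a strict contraction, and $|\rho^t|\le C\delta_t$ for $t<\tau$.

*Escape.* For fixed $t$, the overlap $m_t$ is a function of the finitely many variables $(m_0,G|_{V_t},d_0,\dots,d_{t-1})$. This function does not depend on $N$. It is smooth near $(0,0,1,\dots,1)$, where $x^s=e_s$.

When $G|_{V_t}=0$ and all $d_s=1$, the residuals vanish by (17), and $m_t=f^{\circ t}(m_0)$. The derivative in $m_0$ is therefore $\lambda^t$. By independence and the delta method, $\sqrt Nm_t$ converges to a centered Gaussian of variance at least $\lambda^{2t}$.

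For small $\eta$ there is $\lambda'>1$ with $f(\mu)/\mu\ge\lambda'$ for $|\mu|\le\eta$. If $m_{t_1}$ has sign $\pm$, then for $t_1\le t\le\tau$, (18) gives
$$\pm m_t\ge\lambda'^{\,t-t_1}\Big(|m_{t_1}|-C\sum_{j\ge0}\lambda'^{-j-1}\delta_{t_1+j}\Big),$$
provided the bracket is positive. The sum is at most $C\delta_{t_1}$, and $\lambda^{t_1}/\sqrt{t_1+1}\to\infty$. For large fixed $t_1$, the bracket therefore exceeds $N^{-1/2}$ with probability arbitrarily close to one.

Hence $\tau\le\log N/\log\lambda'$ with high probability, and each sign of $m_\tau$ has limiting probability $\frac12$. Let $\mathcal A$ be the event that this bound holds and $m_\tau>0$. For even $p$ the other sign is symmetric.

*After the escape.* On $\mathcal A$, (18) and (A) give $|m_t|\le m+o(1)$, and $m_t$ approaches $m$ as $t-\tau$ grows. Then (19) gives $|y^{t+1}|^2\le F(|y^t|^2)+o(1)$. Since $F'(q)<1$, it follows that $|y^t|^2\le q+o(1)$.

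For $s<t$ we have $|x^s\cdot x^t|\le|y^t|$, so (3) applies to (20). For every $\zeta>0$ there is thus an integer $L\ge1/\zeta$ such that
$$|m_t-m|,\ \ |\sigma_t-\sigma|,\ \ |x^s\cdot x^t-q|\ \le\ \zeta\qquad(\tau+L\le s<t). \tag{21}$$

Let $u$ be the average of $x^{\tau+L+1},\dots,x^{\tau+2L}$, so that $|u|^2=q+O(\zeta)$. For $t>\tau+2L$ we have $u\in V_{t-1}$, and hence
$$|y^t-u|^2=|y^t|^2-2x^t\cdot u+|u|^2\le C\zeta.$$
Thus $\sigma_tJ(y^t)=\sigma J(u)+O(\sqrt\zeta)$. Averaging (18) over the same window and using $J(u)\Psi(x^s)=Q''(u\cdot x^s)x^s$ gives
$$\sigma J(u)u=\kappa u+O(\zeta).$$

Decompose $h=h_\parallel+h_\perp$ relative to $u$. Lemma 1(b), applied to vectors orthogonal to $u$ and transposed, gives
$$|(\sigma J(u)h)_\perp|\le(\sqrt\kappa+C\zeta)|h|.$$
Also $\|\sigma J(u)\|\le C_1$, with $C_1$ independent of $\zeta$. In the norm
$$|h_\perp|+\frac{1-\sqrt\kappa}{2C_1}\,|h_\parallel|,$$
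the operator $\sigma_tJ(y^t)$ therefore has norm at most $(1+\sqrt\kappa)/2+O(\sqrt\zeta)$.

Fix $\zeta$ so that this is below one. Then (17) contracts again after time $\tau+2L$, and the steps from $\tau$ to $\tau+2L$ cost only a constant factor. This closes the induction. Equations (18) and (21), with $\zeta$ now arbitrary, give the proposition. ∎

## References

[1] S. Sarao Mannelli, F. Krzakala, P. Urbani, L. Zdeborová. Passed & Spurious: descent algorithms and local minima in spiked matrix-tensor models. arXiv:1902.00139.

[2] S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, P. Urbani, L. Zdeborová. Marvels and pitfalls of the Langevin algorithm in noisy high-dimensional inference. arXiv:1812.09066.

[3] S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, L. Zdeborová. Who is afraid of big bad minima? arXiv:1907.08226.

[4] H. Tabanelli, P. Mergny, L. Zdeborová, F. Krzakala. Computational thresholds in multi-modal learning via the spiked matrix-tensor model. arXiv:2506.02664.

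[5] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.* 325 (2014).

[6] F. Antenucci, F. Krzakala, P. Urbani, L. Zdeborová. Approximate survey propagation for statistical inference. arXiv:1807.01296.

[7] A. Jagannath, P. Lopatto, L. Miolane. Statistical thresholds for tensor PCA. arXiv:1812.03403.

[8] W.-K. Chen, S. Tang. On convergence of the cavity and Bolthausen's TAP iterations to the local magnetization. *Commun. Math. Phys.* 386 (2021).

[9] B. Huang, A. Montanari, H. T. Pham. Sampling from spherical spin glasses in total variation via algorithmic stochastic localization. arXiv:2404.15651.

[10] G. Biroli, C. Cammarota, F. Ricci-Tersenghi. How to iron out rough landscapes and get optimal performances. arXiv:1905.12294.

[11] S. Wei, A. Damian, J. D. Lee. Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028.

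[12] A. Das, T. Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Parts I and II. arXiv:2610.16705, arXiv:2610.38206.

[13] A. El Alaoui, A. Montanari, M. Sellke. Optimization of mean-field spin glasses. arXiv:2001.00904.

[14] G. Li, W. Fan, Y. Wei. Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization. arXiv:2302.03682.

[15] Y. Chen, Y. Shen, X. Xu. Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654.

[16] Y. M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Trans. Inf. Theory* 67 (2021).

[17] E. Bolthausen. A Morita type proof of the replica-symmetric formula for SK. arXiv:1809.07972.

[18] E. Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576.

[19] M. Talagrand. Free energy of the spherical mean field model. *Probab. Theory Relat. Fields* 134 (2006).

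[20] W.-K. Chen. The Aizenman–Sims–Starr scheme and Parisi formula for mixed $p$-spin spherical models. *Electron. J. Probab.* 18 (2013).

[21] W.-K. Chen, A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Commun. Math. Phys.* 350 (2017).

[22] A. Jagannath, I. Tobasco. Low temperature asymptotics of spherical mean field spin glasses. *Commun. Math. Phys.* 352 (2017).
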